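# No-Regret Optimization of Changing Objectives by Revisiting a Few Unique Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process optimization can be run on few unique candidates by switching candidates rarely. This route closes when the objective changes over time: against an adversary, $\sqrt T$ regret takes about $\sqrt T$ switches with full information and about $T$ switches with bandit feedback. We show that the number of unique candidates can nevertheless stay small, for every sequence of objectives fixed in advance.

With $N$ candidates and full information, $\Theta(\log N\,\log(T/R))$ unique candidates are necessary and sufficient for expected regret $R$, down to the minimax rate $R\asymp\sqrt{T\log N}$. With bandit feedback and objectives in the unit ball of a reproducing kernel Hilbert space, we obtain expected regret $\widetilde O(\sqrt{\gamma_TT})$ with $\widetilde O(\gamma_T)$ unique candidates, where $\gamma_T$ is the maximum information gain. In general, neither bound can be improved beyond logarithms, even for a fixed objective. The main tool is a version of exponential weights with hysteresis, which earns a surplus whenever the environment forces it towards new candidates.

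## 1 Introduction

Bandit optimization models the search for a good candidate as a repeated interaction. We consider a set $\mathcal A$ of $N$ candidates and an arbitrary unknown sequence of objectives $f_1,\dots,f_T:\mathcal A\to[-1,1]$, fixed in advance. At step $t$ the learner

1. selects $x_t\in\mathcal A$, possibly at random, and earns $f_t(x_t)$;
2. observes either all of $f_t$ (*full information*) or one noisy value $y_t=f_t(x_t)+\varepsilon_t$ (*bandit feedback*).

We measure the regret and the number of unique candidates,
$$R_T=\max_{x\in\mathcal A}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t),\qquad q_T=|\{x_1,\dots,x_T\}|.$$
The second quantity counts costs paid once per candidate, such as synthesizing a compound or training a model that can then be served repeatedly.

Calandriello, Carratino, Lazaric, Valko and Rosasco [8] made $q_T$ a design goal in Gaussian process (GP) optimization, because it governs the cost of an exact posterior. For a fixed objective of bounded kernel norm, they obtain regret $\widetilde O(\gamma_T\sqrt T)$ with $q_T=O(\gamma_T)$. Their bound on $q_T$ is a bound on the number of *switches*, the steps with $x_{t+1}\ne x_t$. They observe experimentally that the two counts can differ considerably, and ask what can be said about $q_T$ when rare switching is not enforced. We study the setting in which rare switching is impossible.

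### 1.1 Approaches to no-regret learning with few candidates

The first approach is **rare switching**. With full information, lazy algorithms attain minimax regret with $O(\sqrt{T\log N})$ switches [16, 19]. A smaller budget of $S$ switches forces regret $\Omega(\min\{T,T\log N/S\})$ [2]. With bandit feedback, regret $\widetilde O(\sqrt T)$ requires $\widetilde\Omega(T)$ switches, already for two candidates [12]. See [15] for a recent refinement of the switching-cost rate and [10] for convex losses. Any bound on $q_T$ obtained by counting switches is therefore polynomial in $T$.

The second approach is a **pool fixed in advance**. This also costs a power of $T$. For linear objectives on the unit sphere of $\mathbb R^d$, a fixed pool needs order $T^{(d-1)/4}$ points to allow regret $\sqrt T$.

Algorithms for **adversarial linear and kernel bandits** [7, 9, 24] draw a fresh candidate at each step and do not control $q_T$. **Small-memory algorithms** [21] limit the number of candidates stored at one time, but keep replacing them.

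### 1.2 Contributions

We determine how many unique candidates are needed when the objective changes arbitrarily. Here $\widetilde O$ hides powers of $\log(NT)$.

| Objective and feedback | Regret | Switches | Unique candidates |
|---|---|---|---|
| fixed, bandit [8] | $\widetilde O(\gamma_T\sqrt T)$ | $O(\gamma_T)$ | $O(\gamma_T)$ |
| changing, full information | $O(\sqrt{T\log N})$ | $\Omega(\sqrt{T\log N})$ [2] | $\Theta\big(\log N\log\frac T{\log N}\big)$, Theorem 4.1 |
| changing, bandit | $\widetilde O(\sqrt{\gamma_TT})$ | $\widetilde\Omega(T)$ [12] | $\widetilde O(\gamma_T)$, Theorem 4.2 |

Thus unique candidates can be exponentially fewer than switches. Up to logarithms, the candidate bound of [8] does not need a fixed objective, and it is compatible with the better regret rate $\sqrt{\gamma_TT}$. We claim no novelty for that rate on its own. To our knowledge, the bounds on $q_T$ are new, including for prediction with expert advice and for linear bandits.

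Two ideas drive the proofs. Hysteresis converts movement of the learner's distribution into negative regret. Competing with sequences that switch once makes it safe to eliminate candidates permanently, although the objective changes.

Several other ingredients are borrowed:

- We use exponential weights [14], a perturbation drawn only once [19], and switching sequences as experts [18]. Profiting from sustained trends appears in [5, 20].
- Our design update follows online covering [1]. It is close to online maintenance of matroid bases [17], and its analysis uses online leverage scores in reverse order [6, 11].
- Separating data into levels to preserve independence comes from [3, 27].

## 2 Preliminaries

**Notation.** We assume $N,T\ge3$ and put $L=\log(NT)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a function $g$ and a distribution $p$, write $g(p)=\sum_ep(e)g(e)$. Let $S_t(x)=\sum_{s\le t}f_s(x)$.

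**Gaussian processes.** For bandit feedback, let $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$ be a kernel with $k(x,x)\le1$. We assume that each $f_t$ has norm at most one in its reproducing kernel Hilbert space. The maximum information gain is
$$\gamma_T=\max_{|D|=T}\tfrac12\log\det(I+K_D),$$
where $D$ ranges over multisets of candidates and $K_D$ is the kernel matrix. Set
$$m=\lfloor3\gamma_T\rfloor+1,\qquad\lambda=1/\lfloor T/m\rfloor\le2m/T,\qquad\psi=\varphi/\sqrt\lambda .$$
We only need $\lambda$ when $m\le T$. Any known upper bound can replace $\gamma_T$.

For a design $D=(z_i)$, the GP weights are $\alpha_D(x)=(K_D+\lambda I)^{-1}k(D,x)$. Expanding the square and applying the Woodbury identity give two expressions for the posterior variance:
$$\sigma_D^2(x)=\Big\|\varphi(x)-\sum_i\alpha_{D,i}(x)\varphi(z_i)\Big\|^2+\lambda\|\alpha_D(x)\|^2=\lambda\,\psi(x)^{\mathsf T}\Big(I+\sum_i\psi(z_i)\psi(z_i)^{\mathsf T}\Big)^{-1}\psi(x).\tag{1}$$

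**Noise.** The $\varepsilon_t$ are independent, centered and bounded by one. For $\mathcal N(0,\xi^2)$ noise, truncate at $2\xi\sqrt{\log T}$ in the analysis, which changes the run with probability at most $2/T$. Rescaling the feedback then multiplies our regret bound by $O(1+\xi\sqrt{\log T})$.

**Standard tools.** We use four known results.

- *Freedman's inequality* [13]. Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $V$. With probability at least $1-2e^{-z}$, all partial sums have absolute value at most $\sqrt{2Vz}+bz$.
- *Chernoff's bound.* A sum of independent indicators with mean at most $M$ exceeds $2M$ with probability at most $e^{-M/3}$.
- *Matrix Chernoff* [25]. Suppose independent positive semidefinite $n\times n$ matrices have norm at most $2$ and their sum has mean $\kappa I$. The sum dominates $\kappa I/2$ with probability at least $1-ne^{-\kappa/16}$.
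- *Exp3* [4]. On any fixed table of rewards in $[-2,2]$ with $n$ arms, Exp3 has expected regret at most $C\sqrt{Tn\log n}$.

## 3 Adversarial Optimization With Few Unique Candidates

We need a selection rule that reuses candidates and a GP design that stays accurate while candidates are withdrawn. We describe these in turn, then combine them.

### 3.1 An exponential-weights rule that selects few unique candidates

We state the rule for abstract experts, some of which may be withdrawn. The available sets $\mathcal E=\mathcal E_1\supseteq\mathcal E_2\supseteq\cdots$ are revealed over time. The gains $g_t:\mathcal E_t\to\mathbb R$ are revealed after step $t$. Each expert has a *score* $r(e)$ and an *anchor* $a(e)$, which is a lazily updated copy of the score.

> **Algorithm 1 (MINI-Hedge).** Input: a target regret $R$ and $\ell\ge\max\{1,\log|\mathcal E|\}$.
>
> Set $\eta=5\ell/R$ and $r=a=0$. Draw independent $Z(e)\sim\mathrm{Exp}(1)$ once. At each step with $\mathcal E_t\neq\emptyset$:
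>
> 1. Put $u_t(e)=\exp(2r(e)-a(e))$ and $p_t\propto u_t$ on $\mathcal E_t$. Select $e_t=\arg\min_eZ(e)/u_t(e)$.
> 2. Add $\eta\,(g_t(e)-g_t(p_t))$ to each $r(e)$.
> 3. Discard the experts outside $\mathcal E_{t+1}$. For each remaining expert with $|r(e)-a(e)|>1$, set $a(e)=r(e)$.
> 4. Let $\Phi=\sum_e\exp(r(e))\cosh(r(e)-a(e))$. If $\Phi\le\exp(-10\ell)$, start a new *epoch*: halve $\eta$ and reset $r=a=0$.

If anchors always equalled scores, $p_t$ would be the usual exponential-weights distribution. That distribution gains when an expert rises and returns the gain when the expert falls. An adversary can therefore lead it through many experts at no benefit to the learner.

With anchors, a rising expert has $r>a$ and is overweighted, while a falling expert is underweighted. Each large round trip now leaves a profit. After $O(\ell)$ unique selections in expectation, either the run is over or the profit pays for a learning rate half as large.

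### 3.2 GPs supported on a shrinking set of candidates

Suppose sets $\mathcal A_1\supseteq\mathcal A_2\supseteq\cdots$ are revealed one at a time. We want a design inside $\mathcal A_t$ with small posterior variance on all of $\mathcal A_t$. Rebuilding it after each withdrawal could use too many candidates. We instead keep weights that only increase, and round them with fixed random numbers.

> **Algorithm 2 (Shrinking design).** Set $w(x)=1/N$ and $\kappa=\lceil64L\rceil$. Draw independent uniform $U(x)\in[0,1)$ once. At step $t$:
>
> 1. Let $V=I+\sum_{z\in\mathcal A_t}w(z)\psi(z)\psi(z)^{\mathsf T}$ and $\tau(x)=\psi(x)^{\mathsf T}V^{-1}\psi(x)$.
> 2. If $\max_{\mathcal A_t}\tau>2$, take a maximizer $x$ and put $v=V^{-1}\psi(x)/\tau(x)$. Multiply $w(z)$ by $1+\langle v,\psi(z)\rangle^2$ for all $z\in\mathcal A_t$, and return to line 1.
> 3. Create copies of each $x\in\mathcal A_t$ until it has $\lfloor\kappa w(x)+U(x)\rfloor$ copies.

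Copies are numbered in order of creation. A copy is *active* until its candidate is withdrawn, and $D_t$ is the multiset of active copies. The design is *valid* at step $t$ if $\sigma^2_{D_t}\le4\lambda$ on $\mathcal A_t$ and at most $Q=\lceil C_0mL^2\rceil$ copies have been created. Here $C_0\ge1$ is a sufficiently large absolute constant.

### 3.3 A meta-algorithm for bandit feedback

We use levels $j=0,\dots,J$, with accuracies and sampling probabilities
$$H_j=2^{-j}T,\qquad\omega_j=C_1TL/H_j^2 .$$
Here $C_1$ is a large absolute constant, and $J$ is the largest integer with $H_J\ge20\sqrt{C_1QTL}$. If no such $J\ge0$ exists, we play one candidate throughout. Otherwise $m\le T$, and summing geometric series gives
$$\sum_jQ\omega_j\le\frac1{200},\qquad\sum_jQ\omega_jH_j\le\frac{H_J}{200}.\tag{2}$$

Level $j$ keeps a set $\mathcal A^j_t$, initially $\mathcal A$, and runs its own instance of Algorithm 2 on these sets. Level $0$ keeps all of $\mathcal A$ forever.

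Level $j$ also runs MINI-Hedge with $R=H_j$ and $\ell=2L$. Its experts are triples $e=(x',s,x)$ with $0\le s\le T$. Such an expert recommends $e(t)=x'$ for $t\le s$ and $e(t)=x$ afterwards. It is withdrawn at the first step with $e(t)\notin\mathcal A^j_t$. The selected expert's recommendation is the level's *proposal* $x_t^j$. A level with no experts left repeats its last proposal.

> **Algorithm 3 (MINI-ADV).** At step $t$:
>
> 1. Update the designs. Treat an invalid design as having no active copies at this step. Let Exp3 choose a level $j_t$.
> 2. Draw an independent ticket $I_t$. It equals $(j,i)$ with probability $\omega_j$ for each $j\le J$ and $1\le i\le Q$, and is blank otherwise.
> 3. If $I_t=(j,i)$ and copy $i$ of level $j$ is active, *explore*: evaluate that copy and give Exp3 the reward $0$. Otherwise *exploit*: evaluate $x_t^{j_t}$ and give Exp3 the reward $y_t$. Let $\mu_t$ be the probability of exploiting, computed before the ticket is drawn.
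> 4. For every $j$ and $x\in\mathcal A_t^j$, put
> $$\hat f^j_t(x)=\frac{y_t}{\omega_j}\sum_{i\text{ active}}\mathbf 1\{I_t=(j,i)\}\,\alpha_{D_t^j,i}(x),\qquad\hat S^j_t(x)=\sum_{s\le t}\hat f_s^j(x).$$
> Give the MINI-Hedge of level $j$ the gains $g^j_t(e)=\mu_t\hat f_t^j(e(t))$.
> 5. For $j=0,\dots,J-1$, set
> $$\mathcal A^{j+1}_{t+1}=\Big\{x\in\mathcal A^{j+1}_t\cap\mathcal A^j_{t+1}:\ \hat S^j_t(x)\ge\max_{\mathcal A^j_t}\hat S^j_t-10H_j\Big\}.$$

The flow of information matters. The sets of a level depend only on exploration at coarser levels, and exploitation feedback goes only to Exp3. Hence the variables $U$ and $Z$, although reused for the whole run, are independent of the inputs that they round.

## 4 Regret and candidate analysis

For full information, let $q^\star(T,N,R)$ be the smallest worst-case value of $\mathbb Eq_T$ among learners with $\mathbb ER_T\le R$ on every sequence.

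**Theorem 4.1.** *Let $5\sqrt{T\log N}\le R\le T/16$. MINI-Hedge with $\mathcal E_t=\mathcal A$, $g_t=f_t$ and $\ell=\log N$ satisfies*
$$\mathbb ER_T\le R,\qquad\mathbb Eq_T\le C\log N\,\log(T/R).$$
*If also $N\ge(\log_2T)^2$, then $q^\star(T,N,R)=\Theta(\log N\,\log(T/R))$.*

In this range, the best regret with an expected budget of $q$ unique candidates decays as $T\exp(-\Theta(q/\log N))$. Under a budget of switches it decays only as the inverse of the budget.

**Theorem 4.2.** *Under the assumptions of Section 2, for every kernel and every sequence $f_1,\dots,f_T$, MINI-ADV satisfies*
$$\mathbb ER_T\le C\sqrt{(1+\gamma_T)\,TL^3},\qquad\mathbb Eq_T\le C(1+\gamma_T)L^3 .$$
*A hard cap $q_T\le C(1+\gamma_T)L^4$ can be enforced with the same regret bound.*

### 4.1 Analysis details

The upper bounds rest on one lemma for each building block. Complete proofs are in Appendix A.

**Lemma 4.3.** *Fix the sets and gains given to MINI-Hedge, so that only $Z$ is random. Suppose*
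$$|g_t(e)|\le b\le\frac R{20\ell},\qquad\sum_t\sum_ep_t(e)g_t(e)^2\le\frac{R^2}{25\ell}.\tag{3}$$

*(a) The expert $e_t$ has law $p_t$, and $\sum_{s\le t}(g_s(e)-g_s(p_s))\le R$ for all $t$ and $e\in\mathcal E_t$.*

*(b) The steps split into at most $C\ell\log(2+bT/R)$ deterministic blocks. In each block, and for each $z\ge1$, more than $328z$ distinct experts are selected with probability at most $2e^{-z}$.*

**Lemma 4.4.** *For $m\le T$ and any fixed decreasing sequence of sets, Algorithm 2 is valid at all $T$ steps with probability at least $1-2(NT)^{-3}$.*

It remains to see why permanent elimination is safe, since an eliminated candidate may later become the best one. Suppose the best candidate $x^\star$ stays in level $j$ but leaves level $j+1$ at step $s$. Some $x'$ then leads $x^\star$ by about $10H_j$. The expert $(x',s,x^\star)$ keeps this lead forever, whatever happens afterwards. Level $j$ follows that expert with an error smaller than the lead, so it beats $x^\star$ outright. Fine accuracy is needed only for candidates that have never fallen behind, and those are cheap to explore.

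### 4.2 Instantiating the analysis

For the Gaussian and Matérn kernels on $[0,1]^d$, the feature map is Hölder continuous. A grid with $\log N=O(\log T)$ therefore loses at most $1/T$ per step. Constants in the next two paragraphs depend on $d$ and the kernel.

**Gaussian kernel.** Here $\gamma_T=O(\log^{d+1}T)$ [23]. Regret $\widetilde O(\sqrt T)$ against any sequence is achieved with polylogarithmically many unique candidates.

**Matérn kernel.** For smoothness $\nu>1/2$, we have $\gamma_T=\widetilde O(T^{d/(2\nu+d)})$ [26]. The resulting regret $\widetilde O(T^{(\nu+d)/(2\nu+d)})$ matches the lower bound for a fixed objective with Gaussian noise [22].

The candidate count is also optimal up to logarithms. There are $M$ disjointly supported bumps of norm at most one and height $cM^{-\nu/d}$. A learner facing one of them behaves as it does on the zero function until it hits the support. If $\mathbb Eq_T\le M/2$ on the zero function, some bump is missed with probability at least $1/2$. Regret $R$ thus requires $\Omega((T/R)^{d/\nu})$ unique candidates.

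**Linear kernel.** For $N$ points in the unit ball of $\mathbb R^d$, we have $\gamma_T\le\frac d2\log(1+T)$. We recover the regret $\widetilde O(\sqrt{dT})$ of [7] with $\widetilde O(d)$ unique actions. For an arbitrary subset of the ball, a $1/T$-net gives regret $\mathrm{poly}(d,\log T)\sqrt T$ with $\mathrm{poly}(d,\log T)$ unique actions.

## 5 Conclusions, limitations and open questions

Using few unique candidates requires neither rare switching nor a fixed objective. Several limitations remain.

The objectives must be fixed in advance. For Theorem 4.1 this is necessary. An adversary who sees past choices can reward one unplayed candidate until it is played, then move to another. Against a hard budget $q<N$, this forces regret at least $T/(q+1)-q$. We do not know whether Theorem 4.2 extends to such adversaries.

Our regret bounds hold in expectation, whereas those of [8] hold with high probability. We have not optimized the constants or the logarithms in Theorem 4.2.

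Finally, MINI-ADV runs in time polynomial in $N$ and $T$, and it is sequential. It does not inherit the runtime or the batching of [8]. Its GP estimates involve only $\widetilde O(\gamma_T)$ points, but its design weights range over all candidates and its experts over all triples. An implementation with nearly linear runtime is open.

## A Proofs of Section 4

### A.1 Proof of Lemma 4.3

Scores, anchors and epochs do not depend on $Z$. The variables $Z(e)/u_t(e)$ are independent exponentials with rates $u_t(e)$, so $e_t$ has law $p_t$.

**The potential.** An expert's contribution to $\Phi$ is
$$\phi=\exp(r)\cosh(r-a)=\tfrac12\exp(2r-a)+\tfrac12\exp(a).$$
In particular, $\phi\ge\exp(r)$, with equality when $a=r$. Hence line 3 can only decrease $\Phi$.

Let $\Phi_t$ be the potential at the start of step $t$, and $\Phi_t'$ its value after line 2. Put $\delta(e)=\eta(g_t(e)-g_t(p_t))$. By (3), $|\delta|\le1/2$. Also $\sum_eu_t(e)\delta(e)=0$ and $\sum_eu_t(e)\le2\Phi_t$. Since $1+x\le\exp(x)\le1+x+x^2$ for $|x|\le1$,
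$$0\le\Phi_t'-\Phi_t=\tfrac12\sum_eu_t(e)\big(\exp(2\delta(e))-1\big)\le4\eta^2\Phi_t\sum_ep_t(e)g_t(e)^2 .$$
The quantities $d_t^+=\log(\Phi'_t/\Phi_t)\ge0$ therefore sum to at most $4\ell$. Each epoch starts with $\Phi\le\exp(\ell)$, so $\Phi_t'\le\exp(5\ell)$ always.

**Regret.** Epoch $h=0,1,\dots$ has $\eta=5\ell/(2^hR)$, and $r(e)/\eta$ is the regret to $e$ within that epoch. Since $r(e)\le5\ell$, this regret never exceeds $2^hR$.

When the epoch is completed, every remaining expert has $r(e)\le-10\ell$. The regret to it over the epoch is then at most $-2^{h+1}R$. The total regret is thus at most $R$ during epoch $0$, and at most $0$ in later epochs. This proves (a).

Regret over an epoch is at least $-2bT$. So epoch $h+1$ is played only if $2^h\le bT/R$, and there are $O(\log(2+bT/R))$ epochs.

**Blocks.** Fix an epoch. For each of its steps except the last, put $d_t^-=\log(\Phi_t'/\Phi_{t+1})\ge0$. At these steps $\Phi_{t+1}>\exp(-10\ell)$. Telescoping gives $\sum d_t^-\le\ell+10\ell+4\ell$, and hence
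$$\sum(d_t^++d_t^-)\le19\ell .$$
Let $\theta=1/480$. A greedy partition splits the epoch into at most $1+19\ell/\theta$ blocks $[t_1,t_2]$, each with
$$\sum_{t_1\le t<t_2}(d_t^++d_t^-)\le\theta .$$
Within a block, the total decrease caused by line 3 is
$$\sum_{t_1\le t<t_2}(\Phi_t'-\Phi_{t+1})\le\sum_{t_1\le t<t_2}\Phi'_td_t^-\le2\theta\,\Phi_{t_1}.\tag{4}$$

**Anchors move little within a block.** Let $W_t(e)=\exp(a(e))$ at the start of step $t$. Set $W_t(e)=u_t(e)=0$ for withdrawn experts, and write $\mathsf W=\sum_eW_{t_1}(e)$. At the start of a step $|r-a|\le1$, so
$$\exp(-2)W_t\le u_t\le\exp(2)W_t,\qquad\Phi_{t_1}\le5\mathsf W .$$

When an anchor is reset, $1<|r-a|\le3/2$. Then $W(e)$ changes by at most $4W(e)$, while the potential drops by at least
$$(1-1/\cosh1)\,\phi\ge\phi/3\ge W(e)/6 .$$
When an expert is discarded, $W(e)$ changes by $W(e)$ and the potential drops by at least $W(e)/2$. In both cases, the change is at most $24$ times the drop.

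By (4), the total variation of all the $W_t(e)$ in the block is at most $240\theta\mathsf W=\mathsf W/2$. Let $\overline u(e)$ and $\underline u(e)$ be the maximum and minimum of $u_t(e)$ over the block. Then
$$\sum_e\overline u(e)\le3\exp(4)\sum_e\underline u(e)\le164\sum_e\underline u(e).$$

**Counting selections.** The variable $\zeta=\min_eZ(e)/\underline u(e)$ is exponential with rate $\sum\underline u$. So $\zeta\le z/\sum\underline u$ except with probability $e^{-z}$.

Every expert selected in the block satisfies $Z(e)\le\zeta\,\overline u(e)$. The number of experts with $Z(e)\le z\,\overline u(e)/\sum\underline u$ is a sum of independent indicators with mean at most $164z$. It exceeds $328z$ with probability at most $e^{-z}$. This proves (b). ∎

### A.2 Proof of Theorem 4.1

**Upper bound.** The assumptions give $T\le R^2/(25\ell)$ and $R\ge20\ell$, so (3) holds with $b=1$. Lemma 4.3(a) bounds the expected regret. Integrating the tail in (b) gives $O(1)$ expected unique selections per block.

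**Lower bound.** We repeat a halving construction, familiar from online set cover and limited switching, at geometrically growing scales. Put
$$n=\lfloor\tfrac12\log_2N\rfloor,\qquad G=\Big\lfloor\log_4\frac{3T}{8R}\Big\rfloor .$$
The assumptions imply $1\le n\le R$ and $1\le G\le\sqrt N$. We can therefore choose $G$ disjoint groups of candidates, each labelled by $\{0,1\}^n$.

Stage $h=1,\dots,G$ consists of $n$ segments of length $B_h=4^h\lceil R/n\rceil$. Its length $T_h=nB_h$ lies in $[4^hR,\,2\cdot4^hR]$, so all stages fit in $T$ steps. Payoffs after the last stage are zero.

For each stage, draw an independent uniform string in $\{0,1\}^n$. In segment $i$ of stage $h$, a candidate pays $1$ if it belongs to group $h$ and matches the first $i$ bits of that string. All other candidates pay $0$.

Take any learner with worst-case expected regret at most $R$. Its behaviour through stage $h$ is unchanged if all later payoffs are replaced by zero. On that truncated sequence, some candidate earns $T_h$. The learner earns at most $T_h/3$ before stage $h$. Its expected gain during stage $h$ is therefore at least
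$$T_h-T_h/3-R\ge5T_h/12 .$$

Suppose a candidate of group $h$ is played for the first time in stage $h$ at a step of segment $i$. The bits after the $i$-th are independent of this choice and of the history. The candidate's expected total payoff from then on is at most $B_h(1+\frac12+\frac14+\cdots)=2B_h$.

Consequently, the expected number of distinct candidates played from group $h$ is at least $5n/24$. Summing over groups gives $\mathbb Eq_T\ge5nG/24$ on average over the strings, and hence for some fixed choice of them. Finally, $nG\ge c\log N\log(T/R)$. ∎

### A.3 Proof of Lemma 4.4

**A small design exists in hindsight.** Scan the candidates of $\mathcal A_1$ in decreasing order of the last step at which they are available. Starting from $P=\emptyset$, add $x$ to $P$ if
$$\psi(x)^{\mathsf T}\Big(I+\sum_{z\in P}\psi(z)\psi(z)^{\mathsf T}\Big)^{-1}\psi(x)>1 .$$
Each addition more than doubles the determinant of the matrix in parentheses.

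Suppose there were $m$ additions. Repeat each of these points $1/\lambda$ times. This gives a multiset $D$ of size at most $T$ with
$$\log\det(I+K_D)>m\log2>2\gamma_T ,$$
which is impossible. So $|P|<m$.

If $x\in\mathcal A_t$, every candidate scanned before $x$ also belongs to $\mathcal A_t$. Whether or not $x$ was added, it follows that
$$\psi(x)^{\mathsf T}\Big(I+\sum_{z\in P\cap\mathcal A_t}\psi(z)\psi(z)^{\mathsf T}\Big)^{-1}\psi(x)\le1\qquad(x\in\mathcal A_t).\tag{5}$$

**The weights stay small.** Consider one update, and put $\beta_z=\langle v,\psi(z)\rangle^2$ for $z\in\mathcal A_t$. Because $x$ maximizes $\tau$, Cauchy–Schwarz gives $\beta_z\le\tau(z)/\tau(x)\le1$. Moreover,
$$\|v\|^2+\sum_{z\in\mathcal A_t}w(z)\beta_z=v^{\mathsf T}Vv=1/\tau(x)<1/2 .$$
The update therefore increases $\sum w$ by less than $1/2$.

On the other hand, (5) and Cauchy–Schwarz give
$$1=\langle v,\psi(x)\rangle^2\le\|v\|^2+\sum_{z\in P\cap\mathcal A_t}\beta_z ,$$
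so the last sum exceeds $1/2$. Since $\log(1+\beta)\ge\beta\log2$ on $[0,1]$, the update increases $\sum_{z\in P}\log(Nw(z))$ by at least $(\log2)/2$.

After $n$ updates in total, we thus have
$$\tfrac12n\log2\le m\log\big(N(1+n/2)\big).$$
Hence $n\le Cm\log(Nm)$. The loop terminates, and $\sum w\le CmL$ throughout.

**Rounding.** The weights do not depend on $U$. The number of copies $n_x=\lfloor\kappa w(x)+U(x)\rfloor$ is an integer plus a Bernoulli variable, and has mean $\kappa w(x)$. Apply Chernoff's bound to the final weights. For $C_0$ large, more than $Q$ copies are created with probability at most $(NT)^{-3}$.

Now fix $t$, and work in the span of the features, which has dimension at most $N$. With $V$ taken after the updates, the matrix
$$V^{-1/2}\Big(\kappa I+\sum_{x\in\mathcal A_t}n_x\psi(x)\psi(x)^{\mathsf T}\Big)V^{-1/2}$$
has mean $\kappa I$. Since $V\succeq I$ and $\tau\le2$, it is a sum of independent positive semidefinite matrices of norm at most $2$, some of them deterministic. It dominates $\kappa I/2$ except with probability $N(NT)^{-4}$.

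In that case $I+\sum_{x\in\mathcal A_t}n_x\psi(x)\psi(x)^{\mathsf T}\succeq V/2$, and (1) gives $\sigma_{D_t}^2\le4\lambda$ on $\mathcal A_t$. A union bound over $t$ completes the proof. ∎

### A.4 Proof of Theorem 4.2

If $J$ does not exist, then $R_T\le2T\le C\sqrt{QTL}$ and $q_T=1$. Assume that it exists. Then
$$1\le H_J\le C\sqrt{mTL^3},\qquad J+1\le CL .$$

Let $\mathcal D$ be the σ-field generated by the tickets, the noise and the variables $U$ of all levels. All sets, designs, estimates, probabilities $\mu_t$ and distributions $p_t^j$ are $\mathcal D$-measurable. The variables $Z$ and the randomness of Exp3 are independent of $\mathcal D$. We write $f_t(p_t^j)=\sum_ep_t^j(e)f_t(e(t))$, and similarly for $\hat f^j_t$.

**Step 1: a good event.** By induction on $j$, the whole sequence $(\mathcal A_t^j)_t$ is determined by the tickets, the noise and the variables $U$ of levels below $j$. Conditioning on these, we can apply Lemma 4.4 to level $j$.

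Let $\mathbb E_t$ condition on all variables $U$ and on the tickets and noise before step $t$. For a valid design and $x\in\mathcal A_t^j$, equation (1) bounds $\|\alpha_{D_t^j}(x)\|$ by $2$ and the feature residual by $2\sqrt\lambda$. Since $|y_t|\le2$,
$$|\hat f^j_t(x)|\le\frac4{\omega_j},\qquad\mathbb E_t\hat f^j_t(x)^2\le\frac{16}{\omega_j},\qquad|\mathbb E_t\hat f^j_t(x)-f_t(x)|\le2\sqrt\lambda .$$
The first two bounds also hold for an invalid design, whose estimates are zero. All three pass to mixtures under $p_t^j$.

Both $\mu_t\in[0,1]$ and $p^j_t$ are predictable. Apply Freedman's inequality with $z=6L$, stopping each sum when its candidate, or the level's last expert, is withdrawn. For $C_1$ large, the deviations are at most
$$C\big(\sqrt{TL/\omega_j}+L/\omega_j\big)\le H_j/2 .$$
For valid designs, the accumulated bias is at most $2T\sqrt\lambda\le2\sqrt{2mT}\le H_j/2$. Thus, for all $j$, $t$ and $x\in\mathcal A_t^j$,
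$$|\hat S_t^j(x)-S_t(x)|,\quad\Big|\sum_{s\le t}\mu_s(\hat f^j_s-f_s)(x)\Big|,\quad\Big|\sum_{s\le t}\mu_s(\hat f^j_s-f_s)(p^j_s)\Big|\quad\le H_j .\tag{6}$$

Next, the variables $\sum_ep_t^j(e)g_t^j(e)^2$ lie in $[0,16/\omega_j^2]$ and have conditional means at most $16/\omega_j$. By Freedman's inequality and $L/\omega_j\le T$, their sum is at most
$$CT/\omega_j=CH_j^2/(C_1L).$$
Also $4/\omega_j\le4H_j/(C_1L)$. For $C_1$ large, condition (3) therefore holds at every level, with $b=4/\omega_j$.

Let $\mathcal G\in\mathcal D$ be the event that all designs are always valid and that (3) and (6) hold. A union bound gives $\mathbb P(\mathcal G)\ge1-1/T$. Steps 2–4 take place on $\mathcal G$.

**Step 2: candidates in a level stay close.** We claim that
$$|S_s(x)-S_s(x')|\le30H_j\qquad\text{for }x,x'\in\mathcal A_t^j\text{ and }s\le t.\tag{7}$$
For $j=0$, this follows from $H_0=T$. For $j\ge1$ and $s<t$, both candidates passed the test of level $j-1$ at step $s$. By (6), their true totals differ by at most $12H_{j-1}=24H_j$. Step $t$ adds at most $2$, which proves (7).

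In particular, their payoffs over any interval within $[1,t]$ differ by at most $60H_j$.

Fix a maximizer $x^\star$ of $S_T$. Let $j^\star$ be the largest $j$ with $x^\star\in\mathcal A_T^j$, and write $H=H_{j^\star}$.

**Step 3: exploration is cheap.** A copy $z$ of level $j$ is active on an interval. Throughout it, both $z$ and $x^\star$ belong to level $\min\{j,j^\star\}$. Over that interval, $z$ earns at most $60(H_j+H)$ less than $x^\star$. By (2),
$$\sum_t\sum_j\sum_{z\in D_t^j}\omega_j\big(f_t(x^\star)-f_t(z)\big)\le60\sum_jQ\omega_j(H_j+H)\le H .\tag{8}$$

**Step 4: level $j^\star$ exploits well.** Let $e$ be an expert still available at level $j^\star$ at step $T$. Lemma 4.3(a) bounds the estimated regret to $e$ by $H$. The expert's total is a signed sum of three prefix sums, so (6) bounds its estimation error by $3H$. The mixture's error is at most $H$. Therefore
$$\sum_t\mu_t\big(f_t(e(t))-f_t(p_t^{j^\star})\big)\le5H .\tag{9}$$

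Define
$$\Gamma=\sum_t\Big[\mu_tf_t(p_t^{j^\star})+\sum_j\sum_{z\in D_t^j}\omega_jf_t(z)\Big].$$
The weights at each step sum to one, because $\mu_t=1-\sum_j\omega_j|D_t^j|$.

If $j^\star=J$, apply (9) to the expert that always recommends $x^\star$. Adding (8) gives $S_T(x^\star)-\Gamma\le6H_J$.

If $j^\star<J$, then $x^\star$ failed the test of level $j^\star$ at some step $s$. Let $x'\in\mathcal A_s^{j^\star}$ be the estimated leader at that step. By (6), $S_s(x')-S_s(x^\star)\ge8H$. The function $1-\mu_t$ is a sum of indicators of intervals, with coefficients totalling at most $1/200$. Using (7) on each interval,
$$\sum_{t\le s}\mu_t\big(f_t(x')-f_t(x^\star)\big)\ge8H-\frac{60H}{200}\ge7H .$$
The expert $(x',s,x^\star)$ is available through step $T$. Applying (9) to it and adding (8) gives $S_T(x^\star)-\Gamma\le6H-7H<0$.

So $S_T(x^\star)-\Gamma\le6H_J$ on $\mathcal G$. This difference never exceeds $2T$, and hence
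$$\mathbb E\Gamma\ge S_T(x^\star)-6H_J-2 .\tag{10}$$

**Step 5: the actual gain.** The expected gain on exploration steps equals the expectation of the second part of $\Gamma$.

Let $\chi_t$ indicate an exploitation step. Exp3 faces the table
$$X_t(j)=\chi_t\big(f_t(x_t^j)+\varepsilon_t\big)\in[-2,2],$$
which is fixed given $\mathcal D$ and $Z$. Its expected total reward is the learner's expected gain on exploitation steps.

For each $j$, the differences $X_t(j)-\mu_tf_t(x_t^j)$ are bounded martingale differences. The expected maximum over $j$ of their absolute sums is $O(\sqrt{TL})$. Combining this with the Exp3 bound, the expected exploitation gain is at least
$$\mathbb E\max_j\sum_tX_t(j)-CL\sqrt T\ \ge\ \mathbb E\sum_t\mu_tf_t(x_t^{j^\star})-C'L\sqrt T .$$

The index $j^\star$ is $\mathcal D$-measurable, and level $j^\star$ always has an available expert. Since $Z$ is independent of $\mathcal D$, we have $\mathbb E[f_t(x_t^{j^\star})\mid\mathcal D]=f_t(p_t^{j^\star})$. With (10), this gives
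$$\mathbb ER_T\le6H_J+2+C'L\sqrt T\le C\sqrt{mTL^3}.$$

**Step 6: unique candidates.** Exploration uses at most $(J+1)Q\le CmL^3$ candidates.

For exploitation, condition on an outcome of $\mathcal D$ in $\mathcal G$. Since $b\le H_j$, Lemma 4.3(b) gives $O(L^2)$ blocks per level, and $O(L^3)$ blocks in total. Each block contributes $O(1)$ experts in expectation, and each expert involves at most two candidates. The complement of $\mathcal G$ contributes at most $T\cdot(1/T)=1$. Hence $\mathbb Eq_T\le CmL^3$.

Finally, take $z=CL$ in Lemma 4.3(b) and a union bound over blocks. This shows that $q_T\le C(mL^3+L^4)$ with probability at least $1-2/T$. If the next selection would exceed this cap, let the learner repeat its previous candidate until the end. This enforces the cap and adds at most $4$ to the expected regret. ∎
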